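# Self-Healing Interdependent Networks with Redundant Supervision: An Asymptotically Optimal Healing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behfarnia and Eslami studied a system in which failures spread among $n$ physical nodes, while each of $n/a$ cyber nodes repairs a physical node that is the only failed one under its supervision. Their healing condition, obtained from a density evolution recursion, allows an initial failure probability of $1/((a-1)c^2)$. Here $c=1+pd$, where $p$ is the contagion probability and $d$ is the mean physical degree. We keep their healing rule and their number of cyber nodes, but allow several supervisors per physical node. We prove that a fixed interconnection then tolerates a failure probability of $(1-o(1))(\ln 2)^2/(ac\ln c)$ and removes every failure in $O(\log n)$ iterations with high probability. The limits are $n\to\infty$ and then $c\to\infty$, with $a$ fixed. The result holds for the network process itself, with lossless messages, for any physical degree distribution of finite mean and any bounded-degree cyber network without isolated nodes. For delay-free random physical networks with concentrated degrees, we prove that no interconnection achieves a larger leading constant. We also give explicit conditions for finite $c$ and for delayed healing, and show that the original single-supervisor layout has threshold zero when its links are fixed.

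## I. Introduction

In a self-healing cyber-physical system, repair competes with contagion. A designer with a given number of controllers wants to know the largest disturbance from which the system can recover, and how to connect the controllers to achieve it.

Behfarnia and Eslami [1] posed this question in the language of erasure decoding. Each cyber node supervises $a$ physical nodes and, like a parity check, can restore one of them when the others work. A failed physical node damages each neighbor with probability $p$. If $\lambda$ is the physical degree distribution, their main design condition [1, Theorem 4] states that an initial failure probability $\epsilon$ is healed when

$$
\epsilon<\frac{1}{(a-1)c^2},\qquad c=1+p\lambda'(1). \tag{1}
$$

This condition is derived from a density evolution recursion, and it assumes one supervisor per physical node. More general interconnections are mentioned in [1] but not analyzed. We optimize over all interconnections and analyze the network process directly. Messages are lossless throughout, as they are in (1). Our contributions are the following.

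- Within density evolution, we strictly improve (1) for all $a\ge3$ and $c>1$, and extend it to several supervisors (Theorem 1).
- We show that the fixed single-supervisor network does not heal for any constant $\epsilon>0$, so a guarantee for the network requires a different design (Theorem 2).
- We construct a fixed interconnection, with the same number of cyber nodes, that satisfies an explicit healing condition (Theorem 3). For fixed $a$, large $c$, and any bounded-degree cyber network without isolated nodes, it tolerates
$$
\epsilon=(1-o(1))\frac{(\ln2)^2}{a\,c\ln c}. \tag{2}
$$
This exceeds (1) by a factor of order $c/\ln c$. The cost is a larger number of interlinks.
- For delay-free random physical networks, we prove a converse for all interconnections (Theorem 4). It shows that (2) is asymptotically exact for regular and Poisson degrees. If the cyber network may also be designed, we find the asymptotic optimum whenever the minimum degree is at least a fixed fraction of the mean (Theorem 5).

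Section II reviews related work, and Section III defines the model. Section IV treats density evolution. Section V states the results for the network process, Section VI evaluates the bounds, and Section VII concludes. The theorems are proved in the Appendix.

## II. Related Work

Buldyrev et al. [3] initiated the percolation analysis of interdependent networks. Yağan et al. [4] optimized the allocation of interlinks in a model without repair. Stippinger and Kertész [5] added healing through the formation of new links, and Drakopoulos et al. [6] studied the allocation of a curing budget against an epidemic. The model used here is from [1] and its conference version [2]. We know of no later improvement of (1).

Our construction borrows from coding theory. Layers of random partitions go back to Gallager [7], geometrically shrinking stages to cascaded erasure codes such as those of Luby et al. [8], and the use of expansion to remove the last errors to Sipser and Spielman [9]. Loading each check so that it succeeds half of the time is familiar from Bloom filters [10].

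Our converse builds on group testing. Mézard and Toninelli [11] obtained the constant $(\ln2)^2$ for two-stage testing through a correlation inequality. Related arguments were developed by Aldridge [12], Coja-Oghlan et al. [13], and Bay et al. [14]. From the last two we also take the removal of very large tests and of items that lie in very many tests. Testing during an epidemic is studied in [15], [16], where tests can be chosen anew in each round.

The present problem differs from these works in three ways: i) one fixed interconnection must serve in every iteration, ii) contagion makes the failures dependent, and the designer may exploit this dependence, and iii) the goal is the extinction of a spreading process rather than the identification of a set.

## III. Problem Formulation and Modeling

### A. Network Model

The physical network is a graph on a set $V$ of $n$ nodes, with degrees $d_v$. Loops and parallel edges are allowed. A sequence of such networks *has degree distribution* $\lambda(z)=\sum_{i\ge0}\lambda_iz^i$ if the fraction of nodes of degree $i$ tends to $\lambda_i$ and the mean degree tends to $d=\lambda'(1)<\infty$. It follows that

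$$
\text{any } o(n)\text{ nodes have total degree }o(n),\qquad \sum_v d_v^2=o(n^2). \tag{3}
$$

A *random physical network* is obtained from such a degree sequence by pairing half-edges uniformly at random.

The cyber network has $m=\lfloor n/a\rfloor$ nodes, where $a\ge2$ is an integer. Its degrees lie between $1$ and a constant $\Delta$, and their distribution is $\rho$. An *interconnection* assigns to each cyber node $j$ a supervised set $A_j\subseteq V$. It may depend on both networks, but it is fixed before the disturbance. In [1], the sets $A_j$ are disjoint and have size $a$.

### B. Initial Disturbance, Contagion, and Healing

Each physical node belongs to the initial failed set $S_0$ independently with probability $\epsilon>0$. Iteration $l$ turns $S_{l-1}$ into $S_l$ as follows.

- **Physical contagion.** There are $k$ time slots. In each slot, every edge is open in each direction independently with probability $p\in(0,1]$. A node fails if an open edge points to it from a node that was failed at the start of the slot. Let $T_l\supseteq S_{l-1}$ be the resulting failed set.
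- **Cyber contagion.** A cyber node $j$ is *down* if $A_j\subseteq T_l$. A cyber node is *disabled* if all its cyber neighbors are down.
- **Healing.** Each cyber node $j$ that is not disabled and has $A_j\cap T_l=\{v\}$ heals $v$. The nodes of $T_l$ that are not healed form $S_l$.

For $k=1$, the *delay-free* case, these are the rules expressed by the lossless equations of [1]. In particular, a cyber node that supervises a single physical node can heal it, as in the one-to-one model of [1, Section IV]. The rules are monotone: enlarging a failed set can only enlarge the later ones.

We write w.h.p. for "with probability tending to one as $n\to\infty$", with all other parameters fixed. The system *heals* if w.h.p. $S_n=\emptyset$. The choice of $n$ iterations as the deadline is unimportant, since our constructions need $O(\log n)$ iterations and our converse covers $e^n$.

### C. Growth of a Single Failure

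Let $C(v)$ be the set that is failed after $k$ slots when only $v$ is failed at the start. *Growth factors* are any numbers $c_v\ge\mathbb E|C(v)|$. For $k=1$ we always take $c_v=1+pd_v$, so that their average tends to the constant $c$ in (1).

## IV. Density Evolution and Its Limits

Suppose that each physical node has $b$ supervisors and each cyber node supervises $ab$ physical nodes. Treating all messages as independent gives the recursion

$$
x_l=f_b(x_{l-1}),\qquad x_0=\epsilon,\qquad f_b(x)=y\,u^b, \tag{4}
$$

where

$$
y=1-(1-x)\lambda(1-px),\qquad u=1-(1-y)^{ab-1}\bigl(1-\rho(y^{ab})\bigr).
$$

For $b=1$ this is the lossless equation of [1, Theorem 1].

**Theorem 1.** *Let $ab\ge3$. For all $\lambda$, $\rho$ and $p$, the recursion (4) tends to zero if*

$$
\epsilon<\frac{1}{(ab-1)c^{1+1/b}-\frac{b+1}{2b}(c-1)}. \tag{5}
$$

*On the other hand, fix $\delta>0$ and let $b=1$ and $\lambda(z)=z^d$. For large $c$, the recursion started at $\epsilon=(1+\delta)/((a-1)c^2)$ does not tend to zero.*

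With $b=1$, the denominator in (5) is $(a-1)c^2-(c-1)$, which improves (1). The second statement shows that the order $c^{-2}$ cannot be improved in general with one supervisor. With $b=\lceil\ln c\rceil$, the bound (5) has order $1/(ac\ln c)$.

The recursion, however, gives each physical node fresh companions under its supervisors in every iteration. With fixed interlinks this is not a valid approximation, even for large $n$.

**Theorem 2.** *If the sets $A_j$ are disjoint and have size $a\ge2$, then*

$$
\Pr(S_l=\emptyset\text{ for some }l)\le(1-\epsilon^2)^m.
$$

Conditions (1) and (5) must therefore be read as statements about the recursion. The results below do not use it.

## V. Healing Analysis of the Network Process

### A. Sufficient Condition for Healing

For $K\ge1$, define

$$
b(K)=\min\{b\in\mathbb Z_{\ge1}:\ 2^b\ge(b+1)K\}.
$$

Then $b(K)=\log_2K+O(\log\log K)$ as $K\to\infty$.

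Suppose that the cyber network has a spanning forest of stars, each with at least $t$ leaves, and put $\sigma=1+1/t$. A minimal edge cover is such a forest with $t=1$, so $\sigma=2$ is always admissible.

**Theorem 3.** *Fix $a,k,p,\Delta$ and $K\ge1$. Consider any sequence of physical networks with $\sum_vc_v^2=o(n^2)$. Call the nodes of $H=\{v:c_v>K\}$ hubs, and suppose that*

$$
\frac{|H|}{n}\to h,\qquad \frac1n\sum_{v\notin H}c_v\to\bar c.
$$

*If*

$$
\sigma h+\frac{b(K)+2}{\ln2}\,\epsilon\,\bar c<\frac1a, \tag{6}
$$

*then there is an interconnection for which w.h.p. all failures disappear within $O(\log n)$ iterations. If there are no hubs, the number of interlinks at each node is bounded independently of $n$.*

The first term of (6) pays for a private supervisor for each hub. The second pays for a cascade of stages. Each stage is sized for the failures expected in one iteration and removes all but a fraction $2^{-b(K)}$ of them, which more than offsets the next contagion step.

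**Corollary 1.** *Let $k=1$, and let the physical networks have degree distribution $\lambda$. For every cyber network as in Section III, some interconnection heals the system in each of the following cases.*

1. *All nodes satisfy $1+pd_v\le K$, and*
$$
\epsilon<\frac{\ln2}{a\,(b(K)+2)\,c}. \tag{7}
$$
2. *The degrees are arbitrary, $K>2ac$, and $\epsilon$ is less than $1-2ac/K$ times the right side of (7).*

*In particular, for fixed $a$ and $c\to\infty$, the value (2) is tolerated, with an $o(1)$ term that does not depend on $\lambda$ or on the cyber network.*

Indeed, (3) gives $\sum_v c_v^2=o(n^2)$. In the first case $h=0$ and $\bar c=c$. In the second, $h\le c/K$ and $\bar c\le c$. Taking $K=2ac\ln c$ gives (2).

### B. Necessary Condition for Healing

**Theorem 4.** *For every $a\ge2$ and $\delta,\kappa\in(0,1)$ there is a constant $C_0$ with the following property. Consider a delay-free random physical network with degree distribution $\lambda$ and $c\ge C_0$. Put $\theta=\epsilon\ln c/(\ln2)^2$, and suppose that*

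$$
\sum_{i\ge\kappa d}\lambda_i\min\{1,\theta(1+pi)\}\ge\frac{1+\delta}{a}. \tag{8}
$$

*Then, for any cyber network and interconnection, even if chosen with knowledge of the physical network, w.h.p.*

$$
|S_l|\ge\frac{\delta n}{2a}\qquad\text{for all }2\le l\le e^n.
$$

No limit is placed on the number of interlinks. The sum in (8) can be read as a demand: a physical node of degree $i$ requires $\theta(1+pi)$ cyber nodes if it shares supervisors, and one if it has its own.

### C. Optimizing for Resiliency

Let $\epsilon_{\max}$ be the supremum of the values of $\epsilon$ for which some interconnection heals the system. Let $\epsilon_{\max}^{\rm joint}$ be the corresponding supremum when the bounded-degree cyber network may be chosen as well.

**Theorem 5.** *Fix $a\ge2$. Consider delay-free random physical networks along any family of pairs $(p,\lambda)$ with $c\to\infty$.*

1. *If the variance of $\lambda$ is $o(d^2)$, then for every cyber network as in Section III,*
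$$
\epsilon_{\max}=(1+o(1))\frac{(\ln2)^2}{a\,c\ln c}.
$$
*This includes regular and Poisson degree distributions.*
2. *If $\lambda$ is supported on degrees $i\ge\kappa d$ for a fixed $\kappa\in(0,1)$, then*
$$
\epsilon_{\max}^{\rm joint}=(1+o(1))\frac{(\ln2)^2}{\ln c}\,\theta^*,
$$
*where $\theta^*$ is the unique solution of $\sum_i\lambda_i\min\{1,\theta^*(1+pi)\}=1/a$.*

We always have $\theta^*\ge1/(ac)$, with strict inequality exactly when some degree in the support satisfies $1+pi>ac$. In the setting of part 2, concentrating edges on hubs can therefore increase the optimal resiliency, because each hub can be protected at the cost of about one cyber node.

### D. Time Delays

Theorem 3 allows $k$ contagion slots before each healing step, which is our model of a slow cyber response. If the physical degrees are at most $d_{\max}$, each slot multiplies the expected number of failures by at most $1+pd_{\max}$. We may then take $c_v=K=(1+pd_{\max})^k$ for all $v$, and (6) becomes

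$$
\epsilon<\frac{\ln2}{a\,(b(K)+2)\,K}.
$$

For fixed $a$, $p$ and $d_{\max}\ge1$, this has order $k^{-1}(1+pd_{\max})^{-k}$. We do not prove a converse for $k>1$.

## VI. Numerical Results

Table I evaluates the closed-form bounds for regular physical networks, where $K=c$. It involves no simulation.

**Table I.** Tolerated disturbance for $a=5$ and $k=1$.

| $c$ | (1), recursion | (5), recursion | (7), network process |
|---|---|---|---|
| 4 | $1.56\times10^{-2}$ | $1.64\times10^{-2}$ ($b=1$) | $4.95\times10^{-3}$ |
| 16 | $9.77\times10^{-4}$ | $1.80\times10^{-3}$ ($b=3$) | $9.63\times10^{-4}$ |
| 32 | $2.44\times10^{-4}$ | $7.13\times10^{-4}$ ($b=3$) | $3.94\times10^{-4}$ |
| 100 | $2.50\times10^{-5}$ | $1.68\times10^{-4}$ ($b=4$) | $1.07\times10^{-4}$ |
| 1000 | $2.50\times10^{-7}$ | $1.10\times10^{-5}$ ($b=7$) | $8.66\times10^{-6}$ |

For small $c$, (7) is numerically below (1), although only (7) is a guarantee for the network. For regular networks with $c\ge32$, (7) exceeds (1) for every $a\ge2$. To verify this, it suffices that $c>2(b+2)/\ln2$ for $b=b(c)\ge9$. This holds directly for $b=9$, and it follows from $c>2^{b-1}/b$ for $b\ge10$.

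## VII. Conclusion

Redundant supervision raises the healing condition from order $c^{-2}$ to order $1/(c\ln c)$ without additional cyber nodes, and makes it valid for the network process. For the delay-free random networks of Theorem 5, the leading constant is optimal as $c\to\infty$. The constant $C_0$ in the converse is large, and the exact optimum at small $c$ remains open. So do a converse under delay and the effect of lost messages.

## Appendix

Besides the Chebyshev and Chernoff bounds, we use two facts about independent bits. Harris' inequality [17] states that the probability of an intersection of increasing events is at least the product of their probabilities. McDiarmid's inequality [18] states that if changing any one of $n$ bits changes $X$ by at most $g$, then $\Pr(|X-\mathbb EX|\ge z)\le2e^{-2z^2/(ng^2)}$.

### A. Proof of Theorem 1

Jensen's inequality gives $\lambda(z)\ge z^d$, and $1-px\ge(1-x)^p$. Hence

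$$
y\le1-(1-x)^c\le\frac{cx}{1+(c-1)x/2}.
$$

The second inequality is trivial for $x\ge2/(c+1)$. For smaller $x$, it is equivalent to

$$
(1-x)^c\ge\frac{1-(c+1)x/2}{1+(c-1)x/2}.
$$

Both sides equal $1$ at $x=0$. Their logarithmic derivatives are $-c/(1-x)$ and $-c/(1-x-(c^2-1)x^2/4)$, and the first is at least the second.

Put $r=ab\ge3$. Since $\rho(z)\le z$,

$$
u\le y\sum_{i=0}^{r-2}(1-y)^i+y^r\le(r-1)y-y^2+y^r\le(r-1)y.
$$

Using Bernoulli's inequality in the denominator, we obtain

$$
\frac{f_b(x)}{x}\le\left[\frac{(r-1)c^{1+1/b}x}{(1+(c-1)x/2)^{1+1/b}}\right]^b\le\left[\frac{(r-1)c^{1+1/b}x}{1+\frac{b+1}{2b}(c-1)x}\right]^b.
$$

The last expression increases with $x$, and by (5) it is less than $1$ at $x=\epsilon$. Thus $x_l\to0$.

For the second statement, $\lambda(z)=z^d$ gives $1-y\le e^{-cx}$. At the stated $\epsilon$ and for large $c$,

$$
f_1(\epsilon)\ge(1-e^{-c\epsilon})(1-e^{-(a-1)c\epsilon})=(1+\delta-O(1/c))\,\epsilon>\epsilon.
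$$

Since $f_1$ is nondecreasing, $x_l\ge\epsilon$ for all $l$. ∎

### B. Proof of Theorem 2

Choose two nodes in each $A_j$. If both belong to $S_0$, their only supervisor sees at least two failures in every iteration, so neither is ever healed. These $m$ events are independent, and each has probability $\epsilon^2$. ∎

### C. Proof of Theorem 3

Write $V'=V\setminus H$ and $n'=|V'|$. By (6), $h<1/2$.

**1) Contagion.** Let $B(v)$ be the ball of radius $k$ around $v$ in the physical network. Each of its nodes lies in $C(v)$ with probability at least $p^k$, so

$$
|B(v)|\le c_v/p^k. \tag{9}
$$

Let $T$ be the failed set after $k$ slots, started either from $S_0$ or from a fixed set $S\subseteq V'$. The events $v\in T$ and $v'\in T$ are independent when $B(v)$ and $B(v')$ are disjoint. By (9), the number of ordered pairs with intersecting balls is at most $\sum_v|B(v)|^2=o(n^2)$. Thus $|T\cap V'|$ has variance $o(n^2)$, uniformly in $S$.

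Starting from $S$, its mean is at most $K|S|$. For the start from $S_0$, reverse the order of the slots and the directions of the edges to see that $\Pr(v\in C(v'))=\Pr(v'\in C(v))$. A union bound then gives $\Pr(v\in T)\le\epsilon c_v$. By Chebyshev's inequality, w.h.p.

$$
|T\cap V'|\le
\begin{cases}
\epsilon\bar c\,n+o(n)&\text{from }S_0,\\
K|S|+o(n)&\text{from }S.
\end{cases} \tag{10}
$$

**2) Stages.** Fix the spanning star forest of the cyber network. The *partner* of a leaf is its center, and the partner of a center is one chosen leaf. Each cyber node is the partner of at most $\Delta$ others.

For constants $b$ and $r$, a *$(b,r)$-stage* is built as follows. Take whole stars until they contain at least $b\lceil n'/r\rceil$ nodes. This uses $bn'/r+O(1)$ cyber nodes. Divide them as evenly as possible into $b$ layers. In each layer, give every cyber node $r$ or $r-1$ positions, with $n'$ positions in total. Only $O(1)$ nodes receive $r-1$. Fill the positions by a uniformly random bijection with $V'$, independently in each layer. The nodes in the positions of $j$ form its *block* $A_j$.

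Given $T\subseteq V'$, a block *clears* $v$ if it meets $T$ exactly in $v$ and the block of its partner is not contained in $T$. A cleared node is healed under the rules of Section III. The set of uncleared nodes of $T$ increases with $T$.

**Lemma 1.** *Let $r\ge3$ and $y=(\ln2)/r$. If $T\subseteq V'$ is fixed and $|T|\le(y+o(1))n'$, then w.h.p. a $(b,r)$-stage leaves at most $(2^{-b}y+o(1))n'$ nodes of $T$ uncleared.*

*Proof.* By monotonicity, assume $|T|/n'\to y$. Fix $v\in T$ and reveal its position in each layer. With probability $1-O(1/n)$, its $b$ supervisors and their $b$ partners are distinct and all have $r$ positions. The remaining positions of these blocks are bounded in number, so their occupants are within total variation distance $O(1/n)$ of independent uniform nodes. Therefore $v$ is uncleared with probability

$$
\bigl[1-(1-y)^{r-1}(1-y^r)\bigr]^b+o(1).
$$

Since $-\ln(1-z)\le z/(1-z)$,

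$$
-\ln\bigl[(1-y)^{r-1}(1-y^r)\bigr]\le\frac{(r-1)y+y^r}{1-y}\le ry=\ln2.
$$

The second inequality is equivalent to $y^{r-1}\le1-\ln2$, which holds because $y<1/4$. Hence $v$ is uncleared with probability at most $2^{-b}+o(1)$.

The same argument applied to two nodes shows that their indicators have covariance $o(1)$, uniformly over pairs. Chebyshev's inequality completes the proof. ∎

The next lemma holds for all small sets simultaneously, so its stage can be reused.

**Lemma 2.** *Let $r_*\ge\Delta+3$, $D=\lceil K/p^k\rceil$ and $\alpha=1/(32e^3D^4r_*^2)$. W.h.p. an $(8,r_*)$-stage has the following property. For every nonempty $S\subseteq V'$ with $|S|\le\alpha n'$, it leaves fewer than $|S|/2$ nodes of $T=V'\cap\bigcup_{v\in S}B(v)$ uncleared.*

*Proof.* Fix $S$ of size $s$. By (9), $|T|\le Ds$. Let

$$
Z=\sum_j\max\{|A_j\cap T|-1,\,0\},
$$

where $j$ ranges over the stage. Call a pair $(v,j)$ with $v\in A_j\cap T$ *bad* if $A_j$ does not clear $v$. Charge a bad pair to $j$ if $|A_j\cap T|\ge2$. Otherwise charge it to the partner of $j$, whose block must be contained in $T$.

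A block that meets $T$ in $i\ge2$ nodes and is not contained in $T$ receives $i\le2(i-1)$ charges. A block contained in $T$ has $i\ge\Delta+2$ nodes and receives at most $i+\Delta\le2(i-1)$ charges. So there are at most $2Z$ bad pairs. Each uncleared node lies in eight of them, and it suffices to show that $Z<2s$.

In each layer, place the nodes of $T$ one at a time. Then $Z$ counts the placements into an already occupied block. After $i$ placements in a layer, the conditional probability of this event is at most

$$
\frac{i(r_*-1)}{n'-i}\le\frac{ir_*}{n'}\le\frac{Dsr_*}{n'},
$$

where we used $ir_*\le n'$. Consequently,

$$
\Pr(Z\ge2s)\le\binom{8Ds}{2s}\Bigl(\frac{Dsr_*}{n'}\Bigr)^{2s}\le\Bigl(\frac{4eD^2r_*s}{n'}\Bigr)^{2s}.
$$

There are at most $(en'/s)^s$ sets of size $s$. The total failure probability is thus at most

$$
\sum_{1\le s\le\alpha n'}\Bigl(\frac{s}{2\alpha n'}\Bigr)^s.
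$$

Each term is at most $2^{-s}$ and tends to zero for fixed $s$, so the sum tends to zero. ∎

**3) Construction.** Put $b=b(K)$, $y_0=\epsilon\bar c/(1-h)$ and $r=\lfloor(\ln2)/y_0\rfloor$. Condition (6) implies $(\ln2)/y_0>b+2$. Hence $r\ge3$ and

$$
r\ge\frac{\ln2}{y_0}-1\ge\frac{b+1}{b+2}\cdot\frac{\ln2}{y_0}.
$$

Using (6) again, we can fix an integer $r_*\ge\Delta+3$ so large that

$$
\sigma h+(1-h)\Bigl(\frac{b+1}{r}+\frac{8}{r_*}\Bigr)<\frac1a. \tag{11}
$$

Set $r_l=r(b+1)^{l-1}$ and $y_l=(\ln2)/r_l$ for $l\ge1$. Choose a constant $L\ge1$ with $y_L\le\alpha$, where $\alpha$ is given by Lemma 2. On disjoint collections of stars, build the following parts independently.

- For each $l=1,\dots,L$, build a $(b,r_l)$-stage.
- Build one final $(8,r_*)$-stage.
- Take stars until they have at least $|H|$ leaves. Give each hub its own leaf, which supervises only that hub. Link each center of these stars to $\lceil2\log_2n\rceil$ independent uniform nodes of $V'$.

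The last part uses at most $\sigma|H|+O(1)$ cyber nodes. Since $\sum_lb/r_l\le(b+1)/r$, inequality (11) shows that $m$ cyber nodes suffice for large $n$. Unused cyber nodes receive no interlinks.

**4) Healing.** Define an auxiliary process $(\tilde T_l,\tilde S_l)$ with the same disturbance and the same open edges as the true process. In it, hubs are healed automatically at every healing step. Other nodes are healed only when cleared by stage $l$ in iteration $l\le L$, or by the final stage in later iterations.

We claim that w.h.p. $|\tilde T_l\cap V'|\le(y_l+o(1))n'$ for each $l\le L$. For $l=1$ this follows from (10) and $y_0\le y_1$. Suppose it holds for $l$. The set $\tilde T_l$ is independent of stage $l$, so Lemma 1 gives

$$
|\tilde S_l|\le(2^{-b}y_l+o(1))n'.
$$

Since $K2^{-b}\le1/(b+1)$, the bound (10) gives the claim for $l+1$.

In particular, w.h.p. $|\tilde S_L|\le\alpha n'$. By Lemma 2 and monotonicity, every later iteration at least halves the failed set. Thus w.h.p. the auxiliary process dies out in $O(\log n)$ iterations, and $|\tilde T_l\cap V'|\le n'/2$ throughout.

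The links of the centers that serve the hubs are independent of the auxiliary process. Given such a trajectory, the supervised set of a particular center lies in a particular $\tilde T_l$ with probability at most $n^{-2}$. A union bound shows that w.h.p. this never happens. Every healing in the auxiliary process is then permitted by the true rules, and monotonicity gives $S_l\subseteq\tilde S_l$ for all $l$.

Averaging over the random construction yields a deterministic interconnection with the same guarantee. If $H$ is empty, each physical node has $bL+8$ interlinks and each cyber node has at most $\max\{r_L,r_*\}$. ∎

### D. Proof of Theorem 4

We show that at least $nc^{-1+\delta/6}$ failures survive the first iteration, and that this many failures overwhelm the cyber network. Throughout, "large $c$" means large in terms of $a$, $\delta$ and $\kappa$ only.

Let $V_0=\{v:d_v\ge\kappa d\}$ and $\psi_v=\min\{1,\theta c_v\}$. On $V_0$ we have $c_v\ge\kappa c$, so the left side of (8) is constant for $\theta\ge1/(\kappa c)$. By monotonicity, we may lower $\epsilon$ and assume $\theta\le1/(\kappa c)\le1$. Condition (8) also gives $\theta c\ge1/a$. Hence

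$$
\frac\kappa a\le\psi_v\le1\quad(v\in V_0),\qquad |V_0|\ge\sum_{v\in V_0}\psi_v\ge(1+\delta)m-o(n). \tag{12}
$$

**1) Fixing the first contagion step.** By (3), a node of any fixed degree meets a loop or a parallel edge with probability $o(1)$. So w.h.p. only $o(n)$ nodes do. Condition on such a physical network and on the interconnection.

Let $R(v)$ consist of $v$ and the neighbors whose edges toward $v$ are open in the first iteration. Then $v\in T_1$ exactly when $R(v)$ meets $S_0$. Apart from the $o(n)$ exceptional nodes, the variables $|R(v)|-1$ are independent and $\mathrm{Bin}(d_v,p)$.

Put $\eta=\delta/10$ and $V_1=\{v\in V_0:|R(v)|\ge(1-\eta)c_v\}$. By Chebyshev's inequality, a nonexceptional node of $V_0$ is outside $V_1$ with probability at most $1/(\eta^2\kappa c)$. For large $c$, w.h.p. $|V_0\setminus V_1|\le\delta m/4$. Condition on open edges for which this holds. In the first iteration, only $S_0$ is now random.

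For each $v\in V_1$, choose $Q(v)\subseteq R(v)$ of size

$$
w_v=\lceil(1-\eta)\psi_v/\theta\rceil.
$$

By (12) and $\theta\le1$,

$$
\mu_-\le\epsilon w_v\le\mu_+,\qquad \mu_-=\frac{\kappa(\ln2)^2}{2a\ln c},\quad\mu_+=\frac1{\ln c}. \tag{13}
$$

**2) Removing large influences.** Call a cyber node $j$ *wide* if $\bigcup_{v\in A_j\cap V_1}Q(v)$ has more than $(\ln n)^2$ elements, and *narrow* otherwise. The numbers $w_v$ are bounded independently of $n$. By the Chernoff bound, w.h.p. the union of every wide node contains more than $\max_vw_v$ elements of $S_0$. Each wide node then sees at least two failures and heals nothing in the first iteration.

Call a physical node $s$ *heavy* if $d_s>n^{1/3}$, or if it belongs to the unions of more than $n^{1/3}$ narrow nodes. Counting incidences shows that there are $o(n)$ heavy nodes. By (3), only $o(n)$ sets $Q(v)$ contain one. Delete these nodes $v$ from $V_1$ and call the remainder $V_2$. For large $n$,

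$$
\sum_{v\in V_2}\psi_v\ge(1+\delta/2)m. \tag{14}
$$

Until the end of part 3, consider only narrow nodes $j$, and write $A_j$ for $A_j\cap V_2$. Let

$$
F=\{v\in V_2:Q(v)\cap S_0\ne\emptyset\}\subseteq T_1.
$$

Let $X$ count the nodes $v\in F$ for which no $j$ has $A_j\cap F=\{v\}$. When no wide node heals, none of these nodes is healed. So w.h.p. $|S_1\cap V_0|\ge X$.

The initial state of a heavy node does not affect $X$. Changing the state of any other node changes $|F|$ by at most $n^{1/3}+1$ and changes at most $n^{1/3}$ of the sets $A_j\cap F$. Each $j$ removes at most one node from the count, so $X$ changes by at most $2n^{1/3}+1$. McDiarmid's inequality gives, w.h.p. and uniformly over interconnections,

$$
|S_1\cap V_0|\ge\mathbb EX-o(n). \tag{15}
$$

**3) Expected number of survivors.** Let $m_1$ be the number of $j$ with $|A_j|=1$. Let $V_3$ consist of the nodes of $V_2$ that lie in none of these singleton sets, and put

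$$
\mathcal P=\{(s,v):v\in V_3,\ s\in Q(v)\}.
$$

By (14) and $\psi_v\le1$,

$$
\theta|\mathcal P|\ge(1-\eta)\bigl((1+\delta/2)m-m_1\bigr)\ge(1+\delta/3)m-m_1.
$$

In particular,

$$
\theta|\mathcal P|\ge(1+\delta/3)(m-m_1),\qquad\theta|\mathcal P|\ge\delta m/3. \tag{16}
$$

Define $U_j=\bigcup_{v\in A_j}Q(v)$ and $U_{j,v}=\bigcup_{v'\in A_j\setminus\{v\}}Q(v')$. For $v\in V_3$, let $\mathcal E_v$ be the event that $S_0$ meets $U_{j,v}$ for every $j$ with $v\in A_j$. If $v\in F$ and $\mathcal E_v$ occurs, then $v$ is counted by $X$.

Given $s\in S_0$, the requirement for $j$ holds automatically when $s\in U_{j,v}$. Harris' inequality, applied to the remaining bits, gives

$$
\Pr(\mathcal E_v\mid s\in S_0)\ge q(s,v):=\prod_{j:\ v\in A_j,\ s\notin U_{j,v}}\bigl(1-e^{-\epsilon|U_{j,v}|}\bigr).
$$

Let $\phi(\mu)=-\ln(1-e^{-\mu})$, a positive decreasing function. Then

$$
\sum_{(s,v)\in\mathcal P}-\ln q(s,v)\le\sum_{j:|A_j|\ge2}\ \sum_{v\in A_j}|Q(v)\setminus U_{j,v}|\;\phi(\epsilon|U_{j,v}|). \tag{17}
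$$

We use the bound $\mu\phi(\mu)\le(\ln2)^2$. To check it, put $z=e^{-\mu}$, so that the left side is $\ln z\,\ln(1-z)$. This function is symmetric about $1/2$. Its derivative has the sign of $(1-z)\ln(1-z)-z\ln z$, which is concave on $[0,1/2]$ and vanishes at both ends. The maximum is therefore at $z=1/2$.

Fix $j$ with $|A_j|\ge2$, and let $\mu=\epsilon\min_{v\in A_j}|U_{j,v}|$. By (13), $\mu\ge\mu_-$ and $\epsilon|U_j|\le\mu+\mu_+$. However the sets $Q(v)$ overlap, the sets $Q(v)\setminus U_{j,v}$ with $v\in A_j$ are disjoint subsets of $U_j$. The contribution of $j$ to (17) is thus at most

$$
|U_j|\phi(\mu)\le\frac{(\mu+\mu_+)\phi(\mu)}{\epsilon}\le\frac{(\ln2)^2+\mu_+\phi(\mu_-)}{\epsilon}.
$$

Here $\mu_+\phi(\mu_-)=O(\ln\ln c/\ln c)$. There are at most $m-m_1$ such nodes $j$, and $1/(1+\delta/3)\le1-\delta/4$. By (16), for large $c$,

$$
\frac1{|\mathcal P|}\sum_{\mathcal P}-\ln q(s,v)\le\frac{\theta}{\epsilon}\cdot\frac{(\ln2)^2+\mu_+\phi(\mu_-)}{1+\delta/3}\le(1-\delta/5)\ln c.
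$$

Jensen's inequality gives $\sum_{\mathcal P}q(s,v)\ge|\mathcal P|c^{-1+\delta/5}$. With $N_v=|Q(v)\cap S_0|$, this and (16) yield

$$
\sum_{v\in V_3}\mathbb E[N_v\mathbf 1_{\mathcal E_v}]\ge\epsilon|\mathcal P|\,c^{-1+\delta/5}\ge\frac{\delta m(\ln2)^2}{3\ln c}\,c^{-1+\delta/5}.
$$

It remains to remove the multiplicities $N_v$. Put $J=\lceil\ln c\rceil$. For large $c$,

$$
\mathbb E[N_v\mathbf 1_{N_v>J}]=\epsilon w_v\Pr\bigl(\mathrm{Bin}(w_v-1,\epsilon)\ge J\bigr)\le\mu_+^{J+1}\le c^{-2}.
$$

Hence $\mathbb E[N_v\mathbf 1_{\mathcal E_v}]\le J\Pr(v\in F,\ \mathcal E_v)+c^{-2}$. Summing over $V_3$ gives, for large $c$,

$$
\mathbb EX\ge\frac1J\left(\frac{\delta m(\ln2)^2}{3\ln c}\,c^{-1+\delta/5}-nc^{-2}\right)\ge2xn,\qquad x:=c^{-1+\delta/6}.
$$

By (15), w.h.p.

$$
|S_1\cap V_0|\ge xn. \tag{18}
$$

**4) Persistence.** We now establish a property of the unconditioned random network. Put $\zeta=\delta/(4a)$ and $M=\kappa^2\zeta dxn/9$. Since $pdx=(c-1)c^{-1+\delta/6}$, for large $c$ we have $x\le\zeta$ and $M\ge pM\ge16n$.

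We claim that w.h.p. at least $M/2$ edges join every pair of disjoint sets $S,W\subseteq V_0$ with $|S|=\lceil xn\rceil$ and $|W|=\lceil\zeta n\rceil$.

Fix such a pair. For $\tau=\lfloor\kappa dxn/2\rfloor$ steps, take an unpaired half-edge of $S$ and reveal its mate. This is possible because $S$ has at least $2\tau$ half-edges. At every step, $W$ has at least $\kappa d\zeta n/2$ unpaired half-edges, out of at most $2dn$ in the network. So the number of edges from $S$ to $W$ stochastically dominates $\mathrm{Bin}(\tau,\kappa\zeta/4)$, whose mean is at least $M$ for large $n$. By the Chernoff bound, it is below $M/2$ with probability at most $e^{-M/8}\le e^{-2n}$. There are at most $4^n$ pairs, which proves the claim.

Take a network with this property, and suppose that $|S_{l-1}\cap V_0|\ge xn$. Choose $S\subseteq S_{l-1}\cap V_0$ of size $\lceil xn\rceil$. Conditionally on the past, the probability that some set of $\lceil\zeta n\rceil$ nodes of $V_0$ avoids $T_l$ is at most

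$$
2^n(1-p)^{M/2}\le e^{-7n}.
$$

Otherwise, since each cyber node heals at most one node, (12) gives

$$
|S_l\cap V_0|\ge|V_0|-\lceil\zeta n\rceil-m\ge\frac{\delta n}{2a}\ge xn.
$$

Starting from (18), induction and a union bound over $l\le e^n$ complete the proof. ∎

### E. Proof of Theorem 5

*Part 1.* The lower bound is Corollary 1. For the upper bound, fix $0<\delta\le1/6$ and take $\theta=(1+3\delta)/(ac)$. By Chebyshev's inequality, the degrees $i\ge(1-\delta)d$ have total mass $1-o(1)$. For each of them,

$$
\min\{1,\theta(1+pi)\}\ge\frac{(1+3\delta)(1-\delta)}{a}\ge\frac{1+3\delta/2}{a}.
$$

Thus (8) eventually holds with $\kappa=1/2$, and Theorem 4 excludes healing at this and every larger $\theta$. Let $\delta\to0$. Poisson distributions are covered because their variance is $d$, and $d\ge c-1\to\infty$.

*Part 2.* The function $\Psi(\theta)=\sum_i\lambda_i\min\{1,\theta(1+pi)\}$ is continuous and strictly increasing until it reaches $1$. It satisfies $\min\{1,\theta\}\le\Psi(\theta)\le\theta c$. Hence $\theta^*$ is unique, and $1/(ac)\le\theta^*\le1/a$.

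At $\theta^*$, the quantities $\min\{1,\theta^*(1+pi)\}$ have mean $1/a\le1/2$, and each is at least $\kappa/a$ on the support of $\lambda$. By Markov's inequality, those that are at most $3/4$ have mass at least $1/3$. For $0<\delta\le1/3$, it follows that

$$
\Psi((1+\delta)\theta^*)\ge\frac{1+\delta\kappa/3}{a}.
$$

Theorem 4 then gives $\epsilon_{\max}^{\rm joint}\le(1+\delta)\theta^*(\ln2)^2/\ln c$ for large $c$.

For the lower bound, apply Theorem 3 with $K=1/\theta^*\in[a,ac]$. With this choice, $h+\theta^*\bar c=1/a$ and $\bar c\ge1-h>0$. Let $\epsilon=(1-\delta)\theta^*(\ln2)^2/\ln c$. Since $b(K)\le b(ac)=(1+o(1))\log_2c$, for large $c$ we have

$$
h+\frac{b(K)+2}{\ln2}\,\epsilon\,\bar c<h+\theta^*\bar c=\frac1a.
$$

Choose $t$ so large that (6) holds with $\sigma=1+1/t$. Take a cyber network made of stars with between $t$ and $2t$ leaves each. Their centers may be joined in a path if a connected network is wanted. By Theorem 3 the system heals. Letting $\delta\to0$ finishes the proof. ∎
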